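# IDENTIFICATION OF NEARLY SMALLEST INTERVAL PREDICTORS: THE OPTIMAL TRADE-OFF BETWEEN SIZE AND RELIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Calafiore, Campi and El Ghaoui (2002) certified the reliability of the smallest interval predictor consistent with independent observations, for families described by $t$ polynomial inequalities of degree $g$ in $n$ parameters. The best sample size known for reliability $1-\epsilon$ contains a factor $\ln(1/\epsilon)$. Majority votes remove this factor, but may enlarge the intervals by a constant ratio. We determine the trade-off between these two options. If the mean width may exceed the smallest consistent one by a fraction $\eta\in[0,1]$, the number of observations necessary and sufficient in the worst case, at confidence $1-\delta$, is of order

$$\frac1\epsilon\left(n\ln\frac{gt}{\max(\eta,\epsilon)}+\ln\frac1\delta\right).$$

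For fixed $g,t\ge3$, the leading constant tends to one as $\eta,\epsilon\to0$. The upper bound is attained by a data-consistent interval predictor, and the lower bound holds for all randomized procedures. Raising the quorum of a vote gives an exponentially worse dependence on $\eta$.

**Keywords:** Identification, Interval predictors, VC theory, Sample complexity.

## 1. INTRODUCTION

An interval predictor is judged by how often it contains the next output and by how wide it is. Since the first quality can always be bought with the second, a guarantee of reliability is informative only together with a guarantee of size.

In (Calafiore *et al.*, 2002), size is controlled by selecting the smallest model in a given family that agrees with all $N$ observations. This is the *optimal data-consistent model* (ODCM). Theorem 3 of that paper concerns i.i.d. data and families described by $t$ polynomial inequalities of degree $g$ in $n$ parameters. It shows that the ODCM has reliability above $1-\epsilon$, except with probability

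$$4(2eN/d)^d\exp(-N\epsilon^2/8),\tag{1}$$

where $d$ is of order $n\ln(2gt)$. A user will seldom object to intervals that are one percent wider than those of the ODCM. How many observations does such a concession save?

This paper answers the question with two results.

i) Every consistent model can be corrected, adding at most a fraction $\eta$ to its mean width, so that (1) is replaced by $C\exp(-(1-\beta)\epsilon N)$. Here $\beta>0$ is arbitrary, and the prefactor depends on neither $N$ nor $\epsilon$. As a function of $\eta$, it grows essentially like $\eta^{-n}$ (Theorem 2).

ii) No procedure does substantially better (Theorem 4). The bounds match up to absolute constants for all $\eta\in[0,1]$, and to first order when $g,t$ are fixed and $\eta,\epsilon\to0$.

The proper benchmark for these results is the work that followed (1). For convex programs, the scenario approach gives sample sizes of order $(n+\ln(1/\delta))/\epsilon$, see (Campi and Garatti, 2008) and, for interval predictors, (Campi *et al.*, 2009). Without convexity, sharp certificates are available in terms of the observed number of data that determine the solution (Calafiore, 2026), but that number is not bounded in advance. For general polynomial families there are two a priori results.

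- Every consistent model is reliable once $N$ is of order $(n\ln(2gt/\epsilon)+\ln(1/\delta))/\epsilon$, see (Blumer *et al.*, 1989) and (Alamo *et al.*, 2009).
- Majority votes of consistent models need only order $(d+\ln(1/\delta))/\epsilon$ (Hanneke, 2016), and three voters suffice (Aden-Ali *et al.*, 2024; Rawal and Zhivotovskiy, 2026). However, the majority of three models can be one and a half times as large as each of them.

A vote can be shrunk by demanding near unanimity, a device used for proper learning in (Bousquet *et al.*, 2020). Theorem 5 shows that this costs a factor $\min\{1/\eta,\ln(1/\epsilon)\}$, where our construction costs $\ln(1/\eta)$. Bounds on both volume and coverage appear in (Scott and Nowak, 2006), with additive errors obtained from uniform convergence. To our knowledge, the trade-off under a relative tolerance on size had not been determined.

## 2. DATA-CONSISTENT MODELS AND THEIR SIZE

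An observation is a pair $x=(\varphi,y)\in X=\mathbb R^\ell\times\mathbb R$, formed by a regressor and an output. The data $D_N=(x(1),\dots,x(N))$ are i.i.d. with an unknown law $P$, the data generation mechanism (DGM).

An *interval model* is a set $A\subseteq X$ whose sections $A(\varphi)=\{y:(\varphi,y)\in A\}$ are intervals, possibly empty. It is *consistent* with a list $S$ of observations if $S\subseteq A$. Its *reliability* is $R(A)=P(A)$.

The *size* of a set is its mean width

$$\mu(A)=\int \operatorname{length}(A(\varphi))\,\nu(d\varphi),$$

where the $\sigma$-finite measure $\nu$ is chosen by the user. For example, the objective $\gamma+\alpha r$ for spherical models in (Calafiore *et al.*, 2002) equals $\mu/2$ when $\nu$ is a probability with $\int\|\varphi\|\,d\nu=\alpha$. Our upper bounds use only the fact that $\mu$ is a measure on $X$.

### 2.1 Polynomial families

**Definition 1.** A family $\{A_\omega:\omega\in\Omega\subseteq\mathbb R^n\}$ has *type* $(n,g,t)$ if the condition $x\in A_\omega$ is a fixed Boolean function of the signs of $t$ polynomials in $(x,\omega)$ of degree at most $g$.

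We consider families of this type whose members are interval models of finite size, and we set

$$d=2n\log_2(8egt).$$

Let $\mu^*(S)$ be the infimum of $\mu(A_\omega)$ over the members consistent with $S$, with $\mu^*(S)=\infty$ if there is none. We assume that the infimum is attained when it is zero, as is the case whenever ODCMs exist. We can then fix a rule $a$ which, whenever $\mu^*(S)<\infty$, selects a member with

$$a(S)\supseteq S,\qquad \mu(a(S))\le2\mu^*(S).\tag{2}$$

As usual, all selections and events are assumed measurable. The symbols $c,C$ denote positive absolute constants, and $C_\beta$ a constant depending only on $\beta$. Their values may change from line to line.

### 2.2 Tight and reliable procedures

A *procedure* is a possibly randomized map from data to interval models. Its output need not belong to the family.

**Definition 2.** A procedure is *$\eta$-tight* if its output $\hat A$ always satisfies $\mu(\hat A)\le(1+\eta)\mu^*(D_N)$. It is *$(\epsilon,\delta)$-reliable* if, for every DGM,

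$$\operatorname{Prob}\{\mu^*(D_N)<\infty\ \text{ and }\ R(\hat A)<1-\epsilon\}\le\delta .$$

We denote by $N^*$ the least $N$ such that every family of type $(n,g,t)$, for every $\ell$ and $\nu$, admits a procedure with both properties.

Returning the ODCM is a $0$-tight procedure.

## 3. A RESAMPLING APPROACH TO MODEL RELIABILITY

We need three known results. Let $\Pi(m)$ be the largest number of subsets that the family cuts out of a set of $m$ points.

**Theorem 1.**

(a) (Goldberg and Jerrum, 1995). Any family of sets of type $(n,g,t)$ has VC-dimension at most $d$, and $\Pi(m)\le(8egtm/n)^n$ for $m\ge n$.

(b) (Haussler and Welzl, 1987; Blumer *et al.*, 1989). Given a family of VC-dimension at most $v$, where $v\ge1$, a probability measure and $\alpha\in(0,1)$, some set of at most $Cv\alpha^{-1}\ln(e/\alpha)$ points meets every member of probability greater than $\alpha$.

(c) (Aden-Ali *et al.*, 2024). Let a family have VC-dimension at most $d$, and let $Q$ be a probability concentrated on one of its members. Let $f$ be a deterministic rule that maps each sample from $Q$ to a member containing it. If $S_1,S_2,S_3$ are independent with law $Q^m$, the expected $Q$-probability of the points lying in fewer than two of $f(S_1),f(S_2),f(S_3)$ is at most $C_0d/m$, where $C_0$ is absolute.

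For comparison, we first recall the sharp form of the classical bound. For $\beta\in(0,1)$, the probability that some consistent member has reliability below $1-\epsilon$ is at most

$$\epsilon^{-n}\exp\big(C_\beta d-(1-\beta)\epsilon N\big).\tag{3}$$

Indeed, double sampling with $N'=\lceil2N/\beta\rceil$ additional points, as in (Komlós *et al.*, 1992), gives the bound

$$2\,\Pi(N+N')\Big(\frac{N'}{N+N'}\Big)^{\lfloor\epsilon N'\rfloor}\le 2e\,\Pi(N+N')\,e^{-(1-\beta/2)\epsilon N}.$$

For $N\ge n$, Theorem 1(a) and the inequality $(u/n)^n\le e^u$ give $\Pi(N+N')\le\epsilon^{-n}(64egt/\beta^2)^ne^{\beta\epsilon N/2}$. For $N<n$, (3) is trivial.

Our aim is to replace $\epsilon^{-n}$ in (3) by essentially $\eta^{-n}$.

### 3.1 Correcting a consistent model

We use two operations that produce interval models.

The *median* $\operatorname{med}(A_1,A_2,A_3)$ has as its section at $\varphi$ the convex hull of the points lying in at least two of the $A_i(\varphi)$. Any two such points lie in a common $A_i(\varphi)$, so

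$$\operatorname{med}(A_1,A_2,A_3)\subseteq A_1\cup A_2\cup A_3.\tag{4}$$

The *patch* $J[S]$ of an interval model $J$ by a list $S$ is defined as follows. If $J$ misses an observation of $S$ with regressor $\varphi$, replace $J(\varphi)$ by the convex hull of all outputs that $S$ records at $\varphi$. Leave the other sections unchanged. Then

$$S\subseteq J[S]\subseteq J\cup A\quad\text{for every interval model }A\supseteq S.\tag{5}$$

Fix $\eta\in(0,1]$ and $\beta\in(0,1)$, and let $A_\omega$ be a member consistent with $D_N$. If $N<12/\beta$, return $A_\omega$. Otherwise set

$$m=\lfloor\beta N/12\rfloor,\qquad K=\lceil96C_0d/\beta\rceil,$$

and proceed as follows.

1. Draw $6m$ indices independently and uniformly from $\{1,\dots,N\}$. Arrange the corresponding observations in six lists $S_1,\dots,S_6$ of length $m$.

2. Form the *envelope* $B=\operatorname{med}(a(S_1),a(S_2),a(S_3))$.

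3. Choose, as a function of $B$ alone, a set $Y$ of at most $m_0=\lceil Cd\eta^{-1}\ln(e/\eta)\rceil$ points such that, for all members $A,A'$,

$$(A'\setminus A)\cap Y=\emptyset\quad\Longrightarrow\quad\mu\big(B\cap(A'\setminus A)\big)\le\frac{\eta}{18}\,\mu(B).\tag{6}$$

4. Put $T=Y\setminus A_\omega$. Let $b_T(S)$ be a member that contains $S$ and is disjoint from $T$, selected by a fixed rule depending only on $T$ and $S$. Form

$$J=B\cap\operatorname{med}\big(b_T(S_4),b_T(S_5),b_T(S_6)\big).$$

5. If $J$ misses more than $K$ of the $N$ observations, go back to step 1. Otherwise return $\hat A=J[D_N]$.

Step 3 is possible by Theorem 1(b), applied to the normalized restriction of $\mu$ to $B$. The differences $A'\setminus A$ form a family of type $(2n,g,2t)$, whose VC-dimension is at most $3d$. If $\mu(B)=0$, take $Y=\emptyset$. Step 4 is possible because $A_\omega$ is an admissible choice.

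The points of $T$ act as artificial observations that the new models must exclude. They keep $J$ almost inside $A_\omega$, while carrying an amount of information about $\omega$ that does not grow with $N$.

Some ingredients are borrowed. Discretizing a class with respect to a known measure goes back to (Benedek and Itai, 1991). Running a learner on a distribution supported on the data is standard in sample compression (Moran and Yehudayoff, 2016). The random marking in the next proof follows (Clarkson and Shor, 1989).

### 3.2 Size and reliability of the corrected model

**Theorem 2.** Let a consistent member $A_\omega$ be selected from the data by any rule, whenever one exists. The construction stops after at most two rounds on average. Its output $\hat A$ is an interval model consistent with $D_N$, and

$$\mu(\hat A\setminus A_\omega)\le\eta\,\mu^*(D_N).\tag{7}$$

For every DGM and every $\epsilon\in(0,1)$, the probability that a consistent member exists and $R(\hat A)<1-\epsilon$ is at most

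$$\left(\frac{\ln(e/\eta)}{\eta}\right)^{n}\exp\big(C_\beta d-(1-\beta)\epsilon N\big),\qquad C_\beta=\frac C\beta\ln\frac2\beta.\tag{8}$$

In particular, if $A_\omega$ is an ODCM for $\mu$, the procedure is $\eta$-tight. With $\beta=1/2$, it satisfies with confidence $1-\delta$

$$R(\hat A)\ge1-\frac CN\left(n\ln\frac{2gt}{\eta}+\ln\frac1\delta\right).\tag{9}$$

**Proof.** If $N<12/\beta$, then (8) exceeds one for a suitable $C$, and all claims are trivial. Assume $N\ge12/\beta$, so that $\beta N/24\le m\le\beta N/12$.

*Size.* Write $\mu^*=\mu^*(D_N)$. Since $\mu^*(S_i)\le\mu^*$, (2) and (4) give $\mu(B)\le6\mu^*$. Each set $b_T(S_i)\setminus A_\omega$ is disjoint from $Y$, because a point of $Y$ outside $A_\omega$ belongs to $T$. By (4) and (6),

$$\mu(J\setminus A_\omega)\le3\cdot\frac\eta{18}\cdot6\mu^*=\eta\mu^*.$$

Consistency and (7) now follow from (5).

*Termination.* Condition on the data and on $\omega$, and let $Q$ be the empirical law of $D_N$. It is concentrated on $A_\omega$, and the six lists are independent with law $Q^m$.

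Theorem 1(c), with the rule $a$, shows that $B$ misses an expected $Q$-mass of at most $C_0d/m$. Given $S_1,S_2,S_3$, the set $T$ is fixed. The same theorem, with the rule $b_T$, gives the same bound for the second median. Hence $J$ misses on average at most $2C_0dN/m\le K/2$ observations. By Markov's inequality, a round is accepted with probability at least $1/2$.

It follows that, for every $\mathbf i\in\{1,\dots,N\}^{6m}$,

$$\operatorname{Prob}\{\text{the accepted index vector is }\mathbf i\mid D_N,\omega\}\le2N^{-6m}.\tag{10}$$

*Reliability of one candidate.* We no longer condition on all the data. Fix $\mathbf i$, and condition only on the list $S_0$ of observations that it indexes. The remaining $N_1\ge(1-\beta/2)N$ observations are i.i.d. with law $P$.

The list $S_0$ determines $B$ and $Y$, if they exist. Whatever $\omega$ is, $T$ is one of at most $\Pi(m_0)$ subsets of $Y$. Thus $J$ belongs to a collection of at most $\Pi(m_0)$ *candidates* determined by $S_0$. Fix a candidate $J$, and let

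$$E=\{J\text{ misses at most }K\text{ observations, and }R(J[D_N])<1-\epsilon\}.$$

Mark each of the $N_1$ remaining observations independently with probability $\beta/2$. Let $S'$ consist of $S_0$ and the marked observations.

On $E$, the patch acts at no more than $K$ regressors. At each of them choose one observation with the lowest output and one with the highest. At least one of these two is missed by $J$, since $J(\varphi)$ is an interval. Therefore $J[S']=J[D_N]$ as soon as $S'$ contains the chosen observations. Given the data, this has probability at least $(\beta/2)^{2K}$. Consequently,

$$(\beta/2)^{2K}\operatorname{Prob}(E)\le\operatorname{Prob}\{R(J[S'])<1-\epsilon\ \text{ and }J[S']\text{ contains all unmarked observations}\}.$$

Given the marks and $S'$, the model $J[S']$ is fixed and the unmarked observations are i.i.d. with law $P$. If $N_2$ is their number, the right-hand side is at most

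$$\mathbb E(1-\epsilon)^{N_2}=\big(1-(1-\beta/2)\epsilon\big)^{N_1}\le e^{-(1-\beta)\epsilon N}.$$

*Conclusion.* Let $F_{\mathbf i}$ be the event that $E$ occurs for some candidate associated with $\mathbf i$. This event depends only on the data. If $R(\hat A)<1-\epsilon$, then $F_{\mathbf i}$ occurs for the accepted vector. By (10), the probability of failure is at most

$$\sum_{\mathbf i}2N^{-6m}\operatorname{Prob}(F_{\mathbf i})\le2\,\Pi(m_0)\,(2/\beta)^{2K}e^{-(1-\beta)\epsilon N}.\tag{11}$$

Since $(8egt)^n=2^{d/2}$, $(d/n)^n\le e^d$ and $n\le d$, Theorem 1(a) gives

$$\Pi(m_0)\le e^{Cd}\big(\eta^{-1}\ln(e/\eta)\big)^n.$$

Substituting this and the value of $K$ in (11) proves (8). Solving for $\epsilon$ gives (9). □

For a fixed family, tolerance and confidence, the misprediction probability in (9) is $O(1/N)$. With $\eta=1/\ln N$, the relative excess of size vanishes and the misprediction probability is $O(\ln\ln N/N)$, whereas (3) gives $O(\ln N/N)$.

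### 3.3 Partially consistent models

The construction also applies after outliers have been discarded.

**Theorem 3.** Fix an integer $r\le N/2$ and $\xi\in(0,1]$. Let any rule select a member $A_\omega$ that misses at most $r$ observations, and let $D'$ be the list of those it contains. Run the construction on $D'$, keeping the values of $m$ and $K$, with a suitable $\beta$ depending only on $\xi$. Then $D'\subseteq\hat A$ and $\mu(\hat A)\le(1+\eta)\mu(A_\omega)$. Moreover, with confidence $1-\delta$,

$$R(\hat A)\ge1-(1+\xi)\frac rN-\frac{C_\xi}N\left(n\ln\frac{2gt}\eta+\ln\frac1\delta\right).$$

**Proof.** The arguments for size and termination are unchanged. The right-hand side of (10) becomes $2(N-r)^{-6m}\le2e^{\beta r}N^{-6m}$.

For fixed $\mathbf i$ and $J$, let $E$ now be the following event: one can delete at most $r$ observations, none indexed by $\mathbf i$, so that $J$ misses at most $K$ members of the remaining list $D'$ and $R(J[D'])<1-\epsilon$.

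In the marking argument, choose the extreme observations in $D'$, and require also that no deleted observation be marked. The probability of all these requirements is at least

$$(\beta/2)^{2K}(1-\beta/2)^r\ge(\beta/2)^{2K}e^{-\beta r}.$$

When they hold, $J[S']=J[D']$, and the number $W$ of unmarked observations outside $J[S']$ is at most $r$. For $s>0$, Markov's inequality applied to $e^{-sW}$ gives

$$\operatorname{Prob}\{R(J[S'])<1-\epsilon,\ W\le r\}\le e^{sr}\,\mathbb E\big(1-(1-e^{-s})\epsilon\big)^{N_2}.$$

Hence (11) holds with its last factor replaced by

$$\exp\big((s+2\beta)r-(1-\beta)(1-e^{-s})\epsilon N\big).$$

Choose first $s$ and then $\beta$ so small that $s+2\beta\le(1+\xi)(1-\beta)(1-e^{-s})$, and solve for $\epsilon$. □

## 4. OPTIMALITY OF THE RELIABILITY BOUND

We now show that the dependence on $\eta$ in Theorem 2 is intrinsic. Set

$$\kappa=\max(\eta,\epsilon),\qquad\Lambda=n\ln\frac1\kappa+\ln\frac1\delta .$$

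### 4.1 The minimal number of observations

**Theorem 4.** Let $g,t\ge3$, $0<\epsilon\le1/8$, $0<\delta\le1/4$ and $0\le\eta\le1$. Then

$$c\,\frac{d+\Lambda}\epsilon\le N^*\le C\,\frac{d+\Lambda}\epsilon.\tag{12}$$

Moreover,

$$N^*=(1+o(1))\,\frac\Lambda\epsilon\tag{13}$$

whenever $\epsilon\to0$ and $\Lambda/d\to\infty$. In particular, (13) holds for fixed $g,t$ as $\kappa\to0$, uniformly in $n$ and $\delta$.

All our examples have the same form. Consistency means that $t$ expressions $u_jy+f_j(\omega)$ are nonnegative, where $\deg f_j\le g-1$. The regressor lists the numbers $u_j$ and the coefficients of the $f_j$. Such a family has type $(n,g,t)$, and its sections are intervals.

We may therefore specify a regressor, called a *site*, by listing at most $t$ such inequalities. The zero regressor accepts every output and has $\nu$-mass zero. Any probability left unassigned is placed at $x=0$.

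We take $\Omega$ finite for convenience. Enlarging it can only decrease $\mu^*$, which makes tightness harder to achieve. We also draw the DGM at random, since a reliable procedure must fail with probability at most $\delta$ on average.

The first lemma adapts the classical argument of (Ehrenfeucht *et al.*, 1989).

**Lemma 1.** Under the hypotheses of Theorem 4, $N=N^*$ satisfies $\epsilon N\ge cd$ and $\delta\ge\frac12(1-\epsilon)^N$.

**Proof.** Let $h=\lfloor\log_2\max(g,t/2)\rfloor\ge1$ and $\Omega=\{0,\dots,2^h-1\}^n$. Then $D=nh\ge cd$. For each $i\le n$ and $j\le h$, we define a site at which $A_\omega$ contains only the output $\operatorname{bit}_j(\omega_i)$, the $j$-th binary digit of $\omega_i$.

If $2^h\le g$, interpolate $\operatorname{bit}_j$ by a polynomial of degree at most $g-1$ and use two inequalities. Otherwise $2^{h+1}\le t$, and we use

$$\pm\big(y-\operatorname{bit}_j(v)\big)\le(\omega_i-v)^2,\qquad v=0,\dots,2^h-1.$$

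Let $\nu$ count these $D$ sites. All members have size zero, so a tight procedure predicts at most one value at each site.

Draw $\omega$ uniformly, and give mass $8\epsilon/D$ to the point of $A_\omega$ at each site. Given the data, the digit at an unobserved site is uniform. The expected number of correctly predicted sites is thus at most $D/2+4\epsilon N$. Reliability $1-\epsilon$ requires at least $7D/8$ correct sites. Hence $\frac34\cdot\frac78D\le D/2+4\epsilon N$, that is, $\epsilon N\ge5D/128$.

For the second claim, give mass $\rho>\epsilon$ to a single site. It is unobserved with probability $(1-\rho)^N$, and is then mispredicted with probability at least $1/2$. Let $\rho\downarrow\epsilon$. □

The second lemma hides a set of sites among those where an output has not been observed. Hidden sets are used against proper learners in (Daniely and Shalev-Shwartz, 2014) and (Bousquet *et al.*, 2020). Here the constraint on size takes the place of properness.

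**Lemma 2.** Under the hypotheses of Theorem 4, for $0<\beta\le1/4$ and $N=N^*$,

$$\delta\ge\left(\frac{\beta^2}{200\,\kappa}\right)^n\left(1-\frac\epsilon{1-2\beta}\right)^N.\tag{14}$$

**Proof.** If $\beta/\kappa<4$, the first factor is below $1/2$ and Lemma 1 applies. Otherwise set

$$L=\lfloor\beta/\kappa\rfloor,\qquad M=nL,\qquad\rho=\frac\epsilon{1-2\beta},\qquad p=\frac\rho n .$$

Let $q_\omega$ be the monic polynomial of degree $n$ whose other coefficients are the entries of $\omega$. Define sites $v=1,\dots,M$ by

$$y\ge0,\qquad y\le1,\qquad y\le q_\omega(v)^2.$$

These inequalities have degree at most two in $\omega$. Let $\nu$ be the uniform probability on the sites. Let $\Omega$ correspond to the polynomials whose roots form an $n$-subset $Z$ of the sites. The member associated with $Z$ has section $\{0\}$ on $Z$ and $[0,1]$ at the other sites, so its size is $1-1/L$.

Draw $Z$ uniformly. The DGM gives mass $p$ to each point $(v,1)$ with $v\notin Z$, and spreads the rest evenly over all $M$ points $(v,0)$. Each of the latter receives at least $p$, because $2Mp\le2\beta/(1-2\beta)\le1$.

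A tight procedure returns a model of size at most

$$(1+\eta)(1-1/L)\le1-(1-\beta)/L.$$

At least $(1-\beta)n$ of its sections at the sites therefore have length less than one. Let $G$ consist of the first $\lceil(1-\beta)n\rceil$ such sites. Each site of $G\setminus Z$ loses probability at least $p$. Thus *the procedure fails whenever $|G\cap Z|<\beta n$.*

Let $U\supseteq Z$ be the set of sites where the output $1$ has not been observed, and put $u=|U|-n$. All $n$-subsets of $U$ have the same likelihood. Given the data and $G$, the set $Z$ is therefore uniform among them. Given $Z$, the variable $u$ is a sum of negatively correlated indicators, with mean

$$\lambda=(M-n)(1-p)^N.$$

Suppose that $\lambda\ge8n/\beta$. By Chebyshev's inequality, $u\ge4n/\beta$ with probability at least $1-4/\lambda\ge7/8$. On this event, the conditional mean of $|G\cap Z|$ is at most $n^2/u\le\beta n/4$. The procedure then fails with probability at least $\frac78\cdot\frac34>\delta$. We conclude that $\lambda<8n/\beta$.

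Now let $H=\binom un$, and condition on $Z$. We have

$$\mathbb EH=\binom{M-n}n(1-\rho)^N\ge(L-1)^n(1-\rho)^N.$$

Suppose a given $n$-set of sites outside $Z$ lies in $U$. The conditional probability that $j$ further given sites outside $Z$ also lie in $U$ is $(1-jp/(1-\rho))^N\le(1-p)^{jN}$. Using $n^j/j!\le e^n$, we get

$$\frac{\mathbb EH^2}{\mathbb EH}\le\sum_{j=0}^n\binom nj\frac{\lambda^j}{j!}\le e^n\Big(1+\frac8\beta\Big)^n\le\Big(\frac{9e}\beta\Big)^n.$$

By the Cauchy–Schwarz inequality,

$$\operatorname{Prob}\{u\ge n\}\ge\frac{(\mathbb EH)^2}{\mathbb EH^2}\ge\Big(\frac{\beta(L-1)}{9e}\Big)^n(1-\rho)^N.$$

When $u\ge n$, the conditional probability that $G\cap Z=\emptyset$ is at least $\binom un/\binom{u+n}n\ge4^{-n}$. Since $L-1\ge\beta/(2\kappa)$ and $72e<200$, (14) follows. □

**Proof of Theorem 4.** We first fix the consistent member to be used. If $\eta=0$, it is an ODCM; in this case $N^*$ is understood to refer to families in which ODCMs exist. If $\eta>0$, take a member of size at most $(1+\eta/2)\mu^*(D_N)$.

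When $\eta\le\epsilon$, return this member and apply (3). When $\eta>\epsilon$, correct it with tolerance $\eta/2$ and apply Theorem 2. Both procedures are $\eta$-tight. Since $\ln(1+z)\le\beta z+\ln(1/\beta)$ for $z\ge0$, both give

$$(1-\beta)\,\epsilon N^*\le(1+\beta)\Lambda+C_\beta d.\tag{15}$$

In the other direction, Lemma 2 gives

$$N^*\ln\frac1{1-\epsilon/(1-2\beta)}\ge\Lambda-n\ln\frac{200}{\beta^2}.\tag{16}$$

With $\beta=1/4$, this yields $3\epsilon N^*\ge\Lambda-9n$. Together with $\epsilon N^*\ge cd\ge cn$ and (15), it proves (12).

If $\epsilon\to0$ and $\Lambda/d\to\infty$, then (15) and (16) place every limit point of $\epsilon N^*/\Lambda$ between $1-2\beta$ and $(1+\beta)/(1-\beta)$. Letting $\beta\to0$ proves (13). □

### 4.2 Votes with a high quorum

A *vote with quorum $1-\eta$* selects from the data a probability $Q$ on $\Omega$, and returns

$$\{x:\ Q\{\omega:x\in A_\omega\}\ge1-\eta\},$$

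possibly after taking the convex hull of each section. The displayed set has size at most $1/(1-\eta)$ times the mean size of the voters. This is the direct way to control the size of a vote, but it cannot yield Theorem 2, however $Q$ is chosen. The example is a hidden path in a tree, in the spirit of (Arias-Castro *et al.*, 2008).

**Theorem 5.** Suppose that $h=\lfloor\min\{1/\eta-2,\ \log_2(1/\epsilon)\}\rfloor\ge12$. There is a family of type $(n,3,3)$ for which every $(\epsilon,1/4)$-reliable vote with quorum $1-\eta$ requires $N\ge nh/(21\epsilon)$.

**Proof.** Take $n$ complete binary trees of depth $h$, and let $\omega_i\in\{1,\dots,2^h\}$ be a leaf of tree $i$. A non-root node of tree $i$, whose descendant leaves are $v_-,\dots,v_+$, defines the site

$$0\le y\le1,\qquad(\omega_i-v_-+\tfrac12)(\omega_i-v_+-\tfrac12)\ge0.$$

The section is empty if the node is on the path to $\omega_i$, and is $[0,1]$ otherwise.

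The vote returns the empty section at each node whose leaves have $Q$-weight greater than $\eta$. In each tree, these nodes and the root form a rooted subtree, say with $z$ nodes. If it contains a leaf, then $z-1\ge h$. If not, its nodes have $z+1$ children outside it, of total weight one, so that $z-1\ge1/\eta-2\ge h$. In either case it contains a rooted subtree with exactly $h$ non-root nodes. Let $G_i$ be the set of these nodes, and let $s_i(\omega)$ count those on the path to $\omega_i$.

Let $P_0$ give mass $p=2\epsilon/(nh)$ to the output $0$ at each site. This is possible because $2^h\le1/\epsilon$ and $h\ge4$. Let $P_\omega$ be $P_0$ conditioned on $A_\omega$. Since $P_0(A_\omega)=1-2\epsilon$,

$$P_\omega^N\le(1-2\epsilon)^{-N}P_0^N.$$

Under $P_\omega$, the vote misses probability at least $p(nh-\sum_is_i)$. Success therefore requires $\sum_is_i\ge nh/2$.

Now draw the data from $P_0^N$, and draw $\omega$ uniformly and independently. Given the $G_i$, the $s_i$ are independent, and $\operatorname{Prob}\{s_i\ge j\}$ is $2^{-j}$ times the number of nodes of $G_i$ at depth $j$. Thus

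$$\mathbb E\,2^{s_i}=1+\sum_{j\ge1}2^{j-1}\operatorname{Prob}\{s_i\ge j\}=1+h/2\le2^{h/4}.$$

Markov's inequality and the change of measure bound the average probability of success by $(1-2\epsilon)^{-N}2^{-nh/4}$. Hence $3/4\le e^{3\epsilon N}2^{-nh/4}$, and the claim follows because $nh\ge12$. □

For instance, take $g=t=3$, $\delta=1/4$ and $\eta=1/\ln(1/\epsilon)$. Exactly optimal size and quorum $1-\eta$ each require order $(n/\epsilon)\ln(1/\epsilon)$ observations in the worst case. The corrected model needs only order $(n/\epsilon)\ln\ln(1/\epsilon)$.

## 5. ARX STRUCTURES WITH LOW-RANK PARAMETRIC NOISE

Consider the structure

$$y(k)=\varphi^T(k)\big(\theta+Ew(k)\big)+e(k),\qquad\|w(k)\|\le1,\quad|e(k)|\le\gamma,$$

where $E\in\mathbb R^{\ell\times q}$ confines the parametric noise to $q$ directions. The predicted interval has center $\varphi^T\theta$ and half-width $\gamma+\|E^T\varphi\|$. The choice $q=\ell$ gives the ellipsoidal models of (Calafiore *et al.*, 2002).

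Let $\nu$ be a probability with finite mean whose support spans $\mathbb R^\ell$. Minimizing the mean width is not a convex program. The constraints are nonconvex in $E$, while in the variable $EE^T$ the objective is concave and, for $q<\ell$, a rank constraint appears.

**Corollary 1.** (Reliability of low-rank ARX). For $\eta\in(0,1]$, the corrected ODCM is consistent with the data, and its mean width is at most $1+\eta$ times that of the ODCM. It has reliability at least $1-\epsilon$, with confidence $1-\delta$, whenever

$$N\ge\frac C\epsilon\left(\ell q\ln\frac2\eta+\ln\frac1\delta\right).$$

**Proof.** A bound on the size bounds $\gamma$ and $E$. Consistency then bounds the component of $\theta$ in the span of the observed regressors, and the other component is irrelevant. Hence ODCMs exist by compactness.

Put $z_\pm=\pm(y-\varphi^T\theta)-\gamma$. Consistency means that, for both signs, either $z_\pm\le0$ or $z_\pm^2\le\|E^T\varphi\|^2$. The family thus has type $(\ell q+\ell+1,4,4)$, and Theorem 2 applies. □

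## 6. DISCUSSION AND FUTURE DIRECTIONS

For polynomial families, the factor $\ln(1/\epsilon)$ in the sample size is the cost of insisting on the smallest intervals. In the worst case, no procedure avoids it when $\eta\le\epsilon$. For larger tolerances it becomes $\ln(1/\eta)$, so any fixed tolerance restores the $1/N$ rate familiar from convex problems.

The corrected model is assembled from six members of the family and generally lies outside it. Computing it requires solving possibly nonconvex problems, and no claim of polynomial running time is made. The absolute constants have not been optimized, so (8) should not be expected to improve on (3) numerically at moderate accuracy.

Three questions remain open. The first is the exact coefficient of $n\ln(gt)$ when this term dominates. The second is whether Theorem 3 holds with $\xi=0$ and an optimal square-root deviation term. The third is how the trade-off changes for dependent observations, which are not treated here.

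## REFERENCES

Aden-Ali, I., M.M. Høgsgaard, K.G. Larsen and N. Zhivotovskiy (2024). Majority-of-three: the simplest optimal learner? In: *Conference on Learning Theory*, PMLR **247**, 22–45.

Alamo, T., R. Tempo and E.F. Camacho (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Trans. Automatic Control* **54**, 2545–2559.

Arias-Castro, E., E.J. Candès, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Annals of Statistics* **36**, 1726–1757.

Benedek, G.M. and A. Itai (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science* **86**, 377–389.

Blumer, A., A. Ehrenfeucht, D. Haussler and M.K. Warmuth (1989). Learnability and the Vapnik-Chervonenkis dimension. *J. ACM* **36**, 929–965.

Bousquet, O., S. Hanneke, S. Moran and N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. In: *Conference on Learning Theory*.

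Calafiore, G.C. (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Calafiore, G., M.C. Campi and L. El Ghaoui (2002). Identification of reliable predictor models for unknown systems: a data-consistency approach based on learning theory. In: *15th IFAC World Congress*. Barcelona.

Campi, M.C., G. Calafiore and S. Garatti (2009). Interval predictor models: identification and reliability. *Automatica* **45**, 382–392.

Campi, M.C. and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization* **19**, 1211–1230.

Clarkson, K.L. and P.W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421.

Daniely, A. and S. Shalev-Shwartz (2014). Optimal learners for multiclass problems. In: *Conference on Learning Theory*.

Ehrenfeucht, A., D. Haussler, M. Kearns and L. Valiant (1989). A general lower bound on the number of examples needed for learning. *Information and Computation* **82**, 247–261.

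Goldberg, P.W. and M.R. Jerrum (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18**, 131–148.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *J. Machine Learning Research* **17**(38), 1–15.

Haussler, D. and E. Welzl (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* **2**, 127–151.

Komlós, J., J. Pach and G. Woeginger (1992). Almost tight bounds for ε-nets. *Discrete Comput. Geom.* **7**, 163–173.

Moran, S. and A. Yehudayoff (2016). Sample compression schemes for VC classes. *J. ACM* **63**(3), article 21.

Rawal, D. and N. Zhivotovskiy (2026). Majority-of-three is optimal. arXiv:2606.13614.

Scott, C.D. and R.D. Nowak (2006). Learning minimum volume sets. *J. Machine Learning Research* **7**, 665–704.
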